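# HOW SHORT CAN A CONVOLUTION BE? SHARP FILTER SIZES AND MARGINS FOR TOKEN ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal filter of size 2 on keys or values lets one attention head tell apart all orderings of $L$ linearly independent embeddings. This hypothesis excludes repeated tokens and sequences longer than the embedding dimension. We remove both restrictions. For generic embeddings with $\rho$ **repeats**, the worst-case filter size is exactly $\lfloor\rho/2\rfloor+2$, and almost every head of that size succeeds, even in head dimension one. We also determine the threshold when queries, keys and values are filtered together. On random text, keys need only logarithmic filter size, while values need nearly linear size. Finally, in the original setting we raise the **margin** between outputs from exponentially small to order $L^{-2}$, and prove that no key-only or value-only filter of fixed size achieves a better order.

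## 1 INTRODUCTION

Short convolutions are an effective addition to attention (Allen-Zhu, 2025; Li et al., 2025), and local mixing is one source of positional information in models without positional encodings (Dawes et al., 2026). Without such mixing, the last output of a single attention layer ignores the order of its context (Irie, 2025). Anonymous (2026, Proposition 1) shows how a filter repairs this. For $L$ linearly independent embeddings, a suitable head distinguishes all permutations with a size-2 filter on keys or on values, whereas a query filter must have size $L$.

However, that result allows no token to occur twice, and its constructions use at least $L$ output coordinates. Repetition is a real difficulty for language models (Guo et al., 2026), and related guarantees do not cover it in this model. The selective copying construction of Li et al. (2025) assumes that signal tokens are unique. The injectivity theorem of Nikolaou et al. (2025) uses positional embeddings. We therefore ask how much filtering repeated tokens require, and how far apart the outputs can be.

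**Repeated tokens.** We reduce the first question to reconstructing a word from local statistics. The closest result is due to Karhumäki et al. (2013, Lemma 2.4 and Theorem 2.6). Two different words with the same counts of all substrings of length at most $h$ have length at least $2h$, and are binary if equality holds. A value filter retains much less than substring counts: it sees at most the counts of *pairs* of tokens at each distance below $h$. We prove that equality of these pair counts already forces length at least $2h+\nu-2$, where $\nu$ is the number of distinct tokens.

**Margins.** In the constructions of Anonymous (2026), some outputs are only $O(e^{-L})$ apart. We give heads with margin of order $L^{-2}$ and prove matching bounds that allow arbitrary dimensions and arbitrarily large logits.

**Contributions.**

- **Sharp filter sizes.** We find the exact worst-case threshold for every length, every number of repeats and every triple of filter sizes (Proposition 1).
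- **Keys versus values.** We separate the two placements by a factor approaching two on dependent embeddings (Proposition 1), and exponentially on random text (Proposition 2).
- **Optimal margins.** We show that size 2 already attains the best order of margin among key-only or value-only filters of fixed size (Proposition 3).

## 2 PRELIMINARIES

**Tokens and repeats.** Fix a multiset $X=\{x_1,\dots,x_L\}$ in $\mathbb R^m$ with $\nu\ge2$ distinct elements, called *tokens*. Its number of *repeats* is $\rho=L-\nu$. An *arrangement* $w=(w_1,\dots,w_L)$ is an ordering of $X$. We set $w_j=0$ for $j\le0$ and append a fixed nonzero terminal embedding $w_{L+1}=x_\star$.

**A filtered attention head.** We use the model of Anonymous (2026), allowing several filters at once. For filter sizes $h_Q,h_K,h_V$, the keys are

$$k_j=\sum_{a=0}^{h_K-1}c^K_a\odot W_Kw_{j-a}\in\mathbb R^d .$$

Queries $q_j\in\mathbb R^d$ and values $v_j\in\mathbb R^{d_v}$ are defined in the same way, with their own projections and taps. The output is

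$$z(w)=\frac{\sum_{j=1}^L\exp(q_{L+1}^\top k_j/\sqrt d)\,v_j}{\sum_{j=1}^L\exp(q_{L+1}^\top k_j/\sqrt d)} .$$

A filter of size 1 can be absorbed into its projection. Thus *key-only* means $h_Q=h_V=1$, and similarly for the other placements. A head *distinguishes* all arrangements if $z$ is injective on them. "Almost every head" refers to Lebesgue measure on the projections and taps.

**Conditions on embeddings.** We call $X$ *rationally independent* if its distinct tokens are linearly independent over $\mathbb Q$. We call it *regular* if its tokens are nonzero and at least one of the following holds.

- **(R1)** Some token occurs exactly once, and $0,x_1,\dots,x_L$ cannot be ordered into an arithmetic progression.
- **(R2)** No token is a scalar multiple of the difference of two tokens.

Linear independence of the distinct tokens over $\mathbb R$ implies both rational independence and (R2). Both also hold for almost every choice of tokens in any dimension $m\ge2$, however many tokens there are.

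## 3 Convolutions and Repeated Tokens

**Proposition 1.** *Let $X$ be regular and rationally independent, with $\rho$ repeats, and put $h=\max(h_K,h_V)$. If*

$$h\ge\lfloor\rho/2\rfloor+2\qquad\text{or}\qquad h+h_Q>L,\tag{1}$$

*then for all $d,d_v\ge1$, almost every head distinguishes all arrangements. If (1) fails and all repeats belong to one token, no head does. For arbitrary embeddings, a value filter of size $\rho+2$ always suffices, while size $\rho-2$ can fail. Appendix A contains the full statement and proof.*

**The case without repeats.** At $\rho=0$, condition (1) reads $h\ge2$ or $h_Q\ge L$, which recovers the earlier proposition. Even here the result is stronger. One output coordinate is enough, and the weights may be random. The full statement also shows that values and queries need only distinct embeddings, and keys need only (R1). Some condition on keys is unavoidable, since no key-only head separates $(x,-x)$ from $(-x,x)$.

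**The cost of a repeat.** In the worst case, each additional key or value tap pays for exactly two repeats, whatever the length. A query filter gives no reduction until the two sizes together exceed $L$. Linear growth in $\rho$ also holds beyond the worst case: without a query filter, *every* multiset needs $h\ge\rho/4+1$.

## 4 Convolutions and Random Text

Keys and values share a worst-case threshold, but they retain different information. A key filter sits inside the exponential and records whole windows. A value filter acts linearly and records only pairs. Say that a head *identifies* $w$ if no other arrangement of the same tokens has the same output.

**Proposition 2.** *Let $w$ be uniform on $\mathcal V^L$, where the vocabulary $\mathcal V$ has $n\ge2$ tokens and satisfies (R2). For filter size $h\le L$, the probability that $w$ is identified is*

1. *at least $1-L^2n^{1-h}$ for almost every key-only head;*
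2. *at most $(L+1)^{n^2h}n^{-L}$ for every value-only head;*
3. *at most $n^{h-L}$ for every query-only head.*

*Appendix B contains the proof.*

For a fixed vocabulary, success with probability $1/2$ therefore takes size $O(\log L)$ on keys, $\Omega(L/\log L)$ on values, and at least $L-1$ on queries. The bound for keys combines our analysis of the head with a classical argument from sequencing by hybridization (Dyer et al., 1994).

## 5 Convolutions and Margins

Injectivity alone does not say how much noise the output tolerates. We define the scale-invariant *margin* of a head with nonzero values by

$$\Delta=\frac{\min_{w\ne w'}\|z(w)-z(w')\|_2}{\max_{w,\,j\le L}\|v_j\|_2}.$$

The size-2 constructions of Anonymous (2026) take $W_Kx_b=b$. Exchanging the first two entries of $(x_1,\dots,x_L)$ then changes at most three output coefficients, each by $O(e^{-L})$. Hence those heads have $\Delta=O(e^{-L})$.

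**Proposition 3.** *Let $x_1,\dots,x_L$ be linearly independent, and let $h\ge2$.*

1. *Every value-only head of size $h\le L/8$ has $\Delta\le80/L^2$.*
2. *If $L$ is sufficiently large in terms of $h$, every key-only head of size $h$ has $\Delta\le4096h^5/L^2$.*
3. *With size 2, a key-only head attains $\Delta\ge1/(4L^2)$, and a value-only head attains $\Delta\ge1/L^2$.*

*More generally, if $X$ has $\rho$ repeats and its distinct tokens are linearly independent, a value-only head of size $\rho+2$ attains $\Delta\ge1/(\sqrt{\rho+1}\,L^2)$. Appendix C contains the proof.*

Thus the optimal margin is $\Theta(L^{-2})$ for either placement and every fixed $h\ge2$. In particular, $2\log_2L+O(1)$ bits per output coordinate preserve the order in our size-2 constructions.

## 6 Discussion and Conclusion

**Repetition sets the filter size.** For generic embeddings, the key or value filter size needed to determine order is governed by the number of repeats. It is not affected by the head dimension.

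**Placement matters.** Keys and values behave alike on independent embeddings without repeats. They differ sharply on random text, and can also differ on dependent embeddings.

**Future work.** For arbitrary embeddings, our bounds on the worst-case value filter size differ by three when $\rho\ge4$ and $L\ge2\rho-1$. We do not know whether the factor $h^5$ in Proposition 3 can be removed. We also have not determined the best margin when several filters are combined.

## A Proof of Proposition 1

**Notation.** Write $r=h-1$ for the largest lag and $n_u$ for the multiplicity of token $u$. We use three statistics of an arrangement $w$:

- its *windows*, the multiset of zero-padded tuples $(w_{j-r},\dots,w_j)$ for $1\le j\le L$;
- its *pair counts* $N_a(x,u)=\#\{j:a<j\le L,\ w_{j-a}=x,\ w_j=u\}$ for $0\le a\le r$;
- its *lag sums* $\Sigma_a(u)=\sum_{j:w_j=u}w_{j-a}=\sum_xN_a(x,u)\,x$ for $0\le a\le r$.

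Sums over positions run over $1,\dots,L$ unless stated otherwise. Primes denote the same quantities for a second arrangement $w'$. We repeatedly use that the functions $c\mapsto e^{\langle\alpha,c\rangle}$ are linearly independent for distinct $\alpha$.

**Precise Statement of the Result.** For all $d,d_v\ge1$, almost every head distinguishes all arrangements in each of the following cases.

1. Key-only, with $X$ regular and $h_K\ge\lfloor\rho/2\rfloor+2$.
2. Value-only, with $X$ rationally independent and $h_V\ge\lfloor\rho/2\rfloor+2$, or with $X$ arbitrary and $h_V\ge\rho+2$.
3. Query-only, with $X$ arbitrary and $h_Q\ge L$.
4. Any sizes satisfying (1), with $X$ regular and rationally independent.

No head of any dimensions distinguishes all arrangements in the following cases.

5. One token has multiplicity $\rho+1$, and (1) fails.
6. $X$ is arbitrary, and either $h=1$ and $h_Q<L$, or $h_Q=1$ and $h<\rho/4+1$.
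7. Value-only with $h_V\le\rho-2$, for a suitable regular $X$ in $\mathbb R^2$. Such an $X$ exists whenever $\rho\ge4$ and $L\ge2\rho-1$.

**Lower bounds.** The windows and the terminal query determine the output. The query reads only positions $j\ge L+2-h_Q$.

For item 5, we have $2r\le\rho$ and $h+h_Q\le L$. Let $u$ have multiplicity $\rho+1$, and let $x$ be another token. Following the example of Karhumäki et al. (2013), compare

$$u^{r+1}\,x\,u^r\,R\qquad\text{and}\qquad u^r\,x\,u^{r+1}\,R,$$

where $R$ lists the unused elements. In both, the windows containing $x$ are those inside $u^rxu^r$. The other windows are those ending in the first $r$ positions, one copy of $u^{r+1}$, and those ending in $R$. So the windows agree. The arrangements coincide from position $r+3$ onward, and $L+2-h_Q\ge r+3$, so the queries agree too.

For $r=0$ this is the swap used by Anonymous (2026). It works for every $X$ and gives the first case of item 6.

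For the second case, we have $\rho\ge4r+1$. Set aside one copy each of two different tokens $u,x$. At least $\rho-2$ repeats remain. A token with $n$ remaining copies supplies $\lfloor n/2\rfloor\ge(n-1)/2$ disjoint equal pairs, so there are at least $\lceil(\rho-2)/2\rceil\ge2r$ such pairs. We can therefore form the interleaved repeats (Ukkonen, 1992)

$$AuB\,AxB\,R\qquad\text{and}\qquad AxB\,AuB\,R,\qquad |A|=|B|=r.$$

A window meeting an exchanged position lies inside $AuB$ or $AxB$, and all other windows are unchanged. The outputs coincide.

For item 7, take $r=\rho-3$; smaller filters are special cases. Name tokens by real numbers, embedding $s$ as $(1,s)$, so that (R2) holds. Define

$$(A_1,A_2,A_3,A_4)=(-1,2,-3,5),\qquad A_t=-A_{t-1}+A_{t-2}+A_{t-4}\quad(t\ge5).$$

By induction, $(-1)^tA_t$ is positive and strictly increasing. Hence $0,1,A_1,A_2,\dots$ are distinct. With $R$ a list of further distinct tokens, set

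$$w=(R,A_r,\dots,A_1,\ 0,0,1,0,1,\ 0^r),\qquad w'=(R,A_r,\dots,A_1,\ 1,1,0,0,0,\ 0^r).$$

These have $r+3=\rho$ repeats and any desired length $L\ge2r+5=2\rho-1$.

Fix $1\le t\le r$. The first coordinates of $\Sigma_t(1)$ and $\Sigma'_t(1)$ both equal 2. Their second coordinates both equal $0,1,-1,2$ for $t=1,2,3,4$, respectively. For $t\ge5$ they are $A_{t-2}+A_{t-4}$ and $A_t+A_{t-1}$, which agree by the recurrence.

Tokens other than $0$ and $1$ have the same past in both arrangements. Finally, $\sum_u\Sigma_t(u)=\sum_{j\le L-t}w_j$ is the same for both, because their last $r$ entries agree. Thus $\Sigma_t(0)=\Sigma_t'(0)$ as well. A value-only head has logits $s(u)$ depending only on the token, and

$$z(w)=\frac{\sum_ue^{s(u)}\sum_{a=0}^rc^V_a\odot W_V\Sigma_a(u)}{\sum_un_ue^{s(u)}}.\tag{2}$$

Therefore $z(w)=z(w')$.

We also verify the example from Section 3. A key-only logit has the form $\sum_af_a(w_{j-a})$ with each $f_a$ linear. In both $(x,-x)$ and $(-x,x)$, the logit of $x$ minus that of $-x$ is $2f_0(x)-f_1(x)$, so the outputs agree.

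**Reconstruction from pairs.** The following lemma is the main step. Its tools, isometries obtained from Gram matrices and ranks of resolvent differences, are standard in the theory of moment problems.

**Lemma 1.** *Suppose $w\ne w'$ have the same pair counts at lags $0,\dots,r$. Then they share their first $r$ and last $r$ entries, and $\rho\ge2r$.*

*Proof.* Assume $r\ge1$. The sum $\sum_xN_a(x,u)$ counts the copies of $u$ after position $a$. Differences in $a$ therefore recover the first $\min(r,L)$ entries. Summing over $u$ recovers the last ones in the same way. In particular, $r<L$.

Put a new symbol $\#$ at position 0 and read positions modulo $n=L+1$. Every new pair at lag at most $r$ involves only $\#$ and the first and last $r$ entries. Hence the two cyclic words also have equal pair counts at these lags.

Let $S$ be the cyclic shift on $\mathbb R^n$, with $Se_j=e_{j+1}$. Let $E$ be the $n\times(\nu+1)$ matrix whose columns indicate the positions of each symbol in $w$. The entries of $E^\top S^aE$ are the cyclic pair counts, so

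$$E^\top S^aE=E'^\top S^aE'\qquad(|a|\le r).$$

Thus $[E,SE,\dots,S^rE]$ and $[E',SE',\dots,S^rE']$ have the same Gram matrix. There is consequently an orthogonal matrix $O$ with $OS^aE'=S^aE$ for $0\le a\le r$.

Put $T=OSO^\top$, and let $\mathcal K_a$ be the column span of $[E,\dots,S^aE]$. For $a<r$ we have $TS^aE=OS^{a+1}E'=S^{a+1}E$. Hence $T=S$ on $\mathcal K_{r-1}$.

Write $\delta_a=\dim\mathcal K_a-\dim\mathcal K_{a-1}$. The shift induces a surjection $\mathcal K_a/\mathcal K_{a-1}\to\mathcal K_{a+1}/\mathcal K_a$, so $\delta_a$ is nonincreasing. Therefore

$$r\delta_r\le\dim\mathcal K_r-\dim\mathcal K_0\le n-(\nu+1)=\rho.\tag{3}$$

It remains to show $\delta_r\ge2$. For $0<t<1$, let $G=(I-tS)^{-1}-(I-tT)^{-1}$. Since $S=T$ on $\mathcal K_{r-1}$, the matrix $G$ vanishes on $(I-tS)\mathcal K_{r-1}$. This subspace has codimension $\delta_r$ in $\mathcal K_r$. The columns of $E$ lie in $\mathcal K_r$, so $H=(1-t^n)E^\top GE$ has rank at most $\delta_r$.

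Using $S^n=I$ and $E'=O^\top E$, we obtain

$$H=\sum_{j=0}^{n-1}t^j\left(E^\top S^jE-E'^\top S^jE'\right).$$

Choose a token $u$ whose positions differ in $w$ and $w'$, and put $b_j=\mathbf 1[w_j=u]-\mathbf 1[w'_j=u]$. Since $\#$ occurs only at position 0,

$$H_{\#\#}=0,\qquad H_{u\#}=\sum_{j=1}^Lb_jt^j,\qquad H_{\#u}=\sum_{j=1}^Lb_jt^{n-j}.$$

The last two entries are nonzero polynomials in $t$. For $t$ outside their finitely many roots, the minor of $H$ on $\{\#,u\}$ is nonzero. Thus $\delta_r\ge2$, and (3) gives $\rho\ge2r$. ∎

**Lemma 2.** *For arbitrary $X$, if $w\ne w'$ have the same lag sums at lags $0,\dots,r$, then $\rho\ge r$.*

*Proof.* The identity $\sum_u\Sigma_a(u)=\sum_{j\le L-a}w_j$ recovers the last $\min(r,L)$ entries. So the last position $i$ at which $w,w'$ differ satisfies $i\le L-r$.

Fix $1\le a\le r$ and let $u=w_{i+a}$. Suppose this is the first occurrence of $u$ in $w$. Then all copies of $u$ lie after $i$, so they occupy the same positions in $w'$. Every later copy looks back at lag $a$ to a position after $i$. Hence $\Sigma_a(u)-\Sigma_a'(u)=w_i-w_i'\ne0$, a contradiction.

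Thus none of $i+1,\dots,i+r$ is a first occurrence. Exactly $\rho$ positions are not first occurrences, so $r\le\rho$. ∎

**Reduction to scalar heads.** Call $w,w'$ *confused* if every head with $d=d_v=1$ and the given filter sizes has $z(w)=z(w')$. It suffices to prove that confused arrangements are equal.

Indeed, a scalar head embeds in any larger dimensions by adding zero rows and rescaling $W_Q$. For a pair that is not confused, $\|z(w)-z(w')\|^2$ is therefore a real analytic function of the parameters that is not identically zero. The zero set of such a function on Euclidean space has measure zero (Mityagin, 2020), and there are finitely many pairs. Analyticity is used in a similar way by Amir et al. (2023) and Nikolaou et al. (2025).

Call $\phi\in\mathbb R^m$ *separating* if $u\mapsto\langle\phi,u\rangle$ is injective on the set consisting of the tokens and zero. Such vectors are dense. For key and value filtering, we always choose $W_Qx_\star=1$.

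**Upper bound: key-only filtering.** The softmax normalization hides a common factor in the attention weights. The next lemma shows that, for regular embeddings, the windows can still be recovered.

**Lemma 3.** *If $X$ is regular, arrangements confused by key-only heads have the same windows.*

*Proof.* Assume $r\ge1$. Fix a separating $\phi$ and write $y_j=\langle\phi,w_j\rangle$. For $0\le i\le r$ and $c=(c_1,\dots,c_i)$, define

$$Z_i(c_0,c)=\sum_je^{\sum_{a=0}^ic_ay_{j-a}},\qquad F_{u,i}(c)=\sum_{j:w_j=u}e^{\sum_{a=1}^ic_ay_{j-a}},\qquad P_i=\sum_uF_{u,i}.$$

The head with $W_K=W_V=\phi^\top$ and key taps $(c_0,c)$ outputs $\partial_{c_0}\log Z_i$. For a confused pair, $Z_i/Z_i'$ is therefore independent of $c_0$. Evaluating at $c_0=0$ and then comparing coefficients of $e^{c_0\langle\phi,u\rangle}$ gives

$$Z_i/Z_i'=P_i/P_i',\qquad F_{u,i}/P_i=F'_{u,i}/P'_i.\tag{4}$$

We need two observations. An *exponential sum* means a finite real linear combination of functions $e^{\langle\alpha,c\rangle}$ with real exponents.

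*(a) Let $F,F',P,P'$ be positive exponential sums with $F/P=F'/P'\le1$. If $P-P'=e^{\langle\alpha',c\rangle}-e^{\langle\alpha,c\rangle}$ with $\alpha\ne\alpha'$, then $F/P$ is constant on $(\alpha'-\alpha)^\perp$.*

On the hyperplane $\langle\alpha'-\alpha,c\rangle=\tau\ne0$ we have

$$\frac FP=\frac{F-F'}{P-P'}=\frac{(F-F')e^{-\langle\alpha,c\rangle}}{e^\tau-1}.$$

This is a bounded exponential sum on each line in the hyperplane, and hence is constant there. Letting $\tau\to0$ proves (a).

*(b) If $\langle\theta,x\rangle\ne0$ for every token $x$, then for every token $u$ the ratio*

$$\frac{\sum_{j:w_j=u}e^{s\langle\theta,w_{j-1}\rangle}}{\sum_je^{s\langle\theta,w_{j-1}\rangle}}$$

*is not constant in $s$.*

Its value at zero is $n_u/L\in(0,1)$. Only $j=1$ contributes a zero exponent. The constant term is thus 1 in the denominator and 0 or 1 in the numerator, which rules out the ratio $n_u/L$.

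*Step 1: the last tokens agree.* Regard

$$F_u(\phi)=\sum_{j:w_j=u}e^{\langle\phi,w_{j-1}\rangle},\qquad P=\sum_uF_u$$

as functions of $\phi$. By (4) with $i=1$ and $c_1=1$, we have $F_u/P=F'_u/P'$ for separating $\phi$, and by continuity for all $\phi$. Since $w,w'$ arrange the same multiset,

$$P-P'=e^{\langle\phi,w'_L\rangle}-e^{\langle\phi,w_L\rangle}.\tag{5}$$

Suppose $w_L\ne w'_L$. Under (R2), some $\theta\perp w_L'-w_L$ has nonzero inner product with every token. Along the line $s\theta$, observations (a) and (b) contradict each other.

Under (R1), choose $u$ with $n_u=1$. Then $P/P'=F_u/F_u'=e^{\langle\phi,\beta\rangle}$ for some vector $\beta$. Differentiating (5) at $\phi=0$ gives $L\beta=w_L'-w_L\ne0$. Dividing (5) by $e^{\langle\phi,\beta\rangle}-1$ now yields

$$P'=\sum_{t=0}^{L-1}e^{\langle\phi,w_L+t\beta\rangle}.$$

The exponents of $P'$ are $0,w'_1,\dots,w'_{L-1}$. Together with $w'_L=w_L+L\beta$, they form an arithmetic progression, contrary to (R1). Hence $w_L=w_L'$.

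*Step 2: induction on the lag.* Fix a separating $\phi$ again. We have $Z_0=Z_0'$. Suppose $Z_{i-1}=Z'_{i-1}$, where $1\le i\le r$. Shifting the summation index gives

$$P_i(c)=Z_{i-1}(c)+1-e^{\langle\alpha,c\rangle},\qquad \alpha=(y_L,\dots,y_{L+1-i}).$$

Thus $P_i-P'_i=e^{\langle\alpha',c\rangle}-e^{\langle\alpha,c\rangle}$. By Step 1, the line $c=(s,0,\dots,0)$ is orthogonal to $\alpha'-\alpha$. If $\alpha\ne\alpha'$, then (4) and (a) make $F_{u,i}/P_i$ constant on this line, contradicting (b). So $P_i=P_i'$, and (4) gives $Z_i=Z_i'$.

Finally, $Z_r=Z_r'$ says that the multisets of tuples $(y_j,\dots,y_{j-r})$ agree. Since $\phi$ is separating, the windows agree. ∎

The windows of a regular multiset determine its pair counts. Lemmas 1 and 3 therefore prove item 1, because $h\ge\lfloor\rho/2\rfloor+2$ means $2r>\rho$.

**Upper bound: value-only filtering.** In (2), take $s(u)=t\langle\phi,u\rangle$ with $\phi$ separating. Use a single unit tap at lag $a$, and let $W_V$ select one coordinate. The denominator does not depend on the arrangement. Varying $t$, the coordinate and $a$ shows that confused arrangements have the same lag sums.

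If $r\ge\rho+1$, they are equal by Lemma 2. If $X$ is rationally independent, $\Sigma_a(u)=\sum_xN_a(x,u)x$ determines the integers $N_a(x,u)$. Lemma 1 then applies as soon as $2r>\rho$. This proves item 2.

**Upper bound: query-only filtering.** Take all three projections equal to $\phi^\top$, with $\phi$ separating. Use a single unit query tap at lag $a$, where $1\le a\le\min(h_Q-1,L)$. The output is $\Lambda'(\langle\phi,w_{L+1-a}\rangle)$, where $\Lambda'$ is the derivative of

$$\Lambda(t)=\log\sum_un_ue^{t\langle\phi,u\rangle}.$$

The second derivative of $\Lambda$ is a variance, which is positive because $\nu\ge2$. So confused arrangements share their last $\min(h_Q-1,L)$ entries. Two arrangements that agree in $L-1$ positions are equal. This proves item 3.

**Upper bound: combined filtering.** Setting two filters to the identity shows that a confused pair is also confused by each filter alone. The preceding arguments give equal pair counts up to lag $r=h-1$, and equal last $\min(h_Q-1,L)$ entries.

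Suppose the arrangements differ. Lemma 1 gives $\rho\ge2r$ and a common prefix of length $r$. They differ in at least two positions, so $r+h_Q-1\le L-2$. Both alternatives in (1) then fail. This proves item 4. ∎

## B Proof of Proposition 2

**Key-only filtering.** Let $r=h-1$. Two length-$r$ substrings at different positions agree with probability $n^{-r}$, even if they overlap. To see this, reveal the later substring one entry at a time. With probability at least $1-L^2n^{-r}$, all such substrings are therefore distinct.

On this event, the padded contexts $(w_{j-r},\dots,w_{j-1})$ for $1\le j\le L$ are distinct as well, since tokens are nonzero. Starting from the all-zero context, the windows determine $w$ one entry at a time. By Lemma 3 and the reduction to scalar heads, almost every head identifies all these finitely many words. Constant words have only one arrangement and need no argument.

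**Value-only filtering.** Two words with the same pair counts at lags $0,\dots,r$ arrange the same multiset and, by (2), have the same output. There are at most $(L+1)^{n^2h}$ lists of counts. Each accounts for at most one identified word.

**Query-only filtering.** Permuting the first $L-h+1$ entries changes neither the query nor the multiset of key–value pairs. An identified word must be constant on these positions, which has probability $n^{h-L}$. ∎

## C Proof of Proposition 3

**Notation.** Let $r=h-1$. For the upper bounds, rescale so that the largest value vector has norm 1. We use the following inequality, valid for nonzero vectors in any norm:

$$\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|\le\frac{2\|a-b\|}{\|a\|}.\tag{6}$$

**Upper bound: value-only filtering.** Here $z=\sum_jp(w_j)v_j$, where $p$ is a fixed probability vector on the tokens and $v_j=\sum_{a=0}^rg_a(w_{j-a})$ for linear maps $g_a$.

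The $\lfloor L/2\rfloor$ smallest probabilities are at most $2/L$. Pairing consecutive ones gives $\lfloor L/4\rfloor\ge\max(2h,L/5)$ disjoint pairs whose gaps sum to at most $2/L$. At least half of these pairs have gap at most $\eta=20/L^2$. Choose $h$ of them, written $\{u_i,\tilde u_i\}$ for $i\in\mathbb Z/h\mathbb Z$, and set $D_{a,i}=g_a(u_i)-g_a(\tilde u_i)$.

Fix $s$. For each $a$, independently place a uniform member of pair $a+s$ at position $h-a$. Then

$$1\ge\mathbb E\|v_h\|^2\ge\tfrac14\sum_a\|D_{a,a+s}\|^2.$$

Summing over $s$ shows that some pair $i$ has $\sum_a\|D_{a,i}\|^2\le4$. Call this pair $(\alpha_0,\beta_0)$ and write $D_a=g_a(\alpha_0)-g_a(\beta_0)$. Orient the other $r$ pairs independently at random as $(\alpha_a,\beta_a)$, for $1\le a\le r$.

Let $w$ begin with $\alpha_0,\dots,\alpha_r,\beta_0,\dots,\beta_r$, and obtain $w'$ by exchanging $\alpha_0$ and $\beta_0$. Then

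$$z(w)-z(w')=\sum_{a=0}^r\big(p(\alpha_a)-p(\beta_a)\big)D_a+\sum_j\big(p(w_j)-p(w'_j)\big)v'_j.$$

The second sum has norm at most $2\eta$. The random orientations cancel all cross terms in the expected squared norm of the first sum, which is thus at most $4\eta^2$. Some orientation gives $\|z(w)-z(w')\|\le4\eta=80/L^2$.

**Upper bound: key-only filtering.** The logit at position $j$ is $\sum_{a=0}^rf_a(w_{j-a})$, and values depend only on the token. We construct an arrangement in which exchanging the last two tokens barely changes their weights.

*Step 1: a large denominator.* Let $B=\lfloor L/(2h)\rfloor\ge L/(4h)$. For $a=0,\dots,r$ in turn, set aside the $B$ remaining tokens with the largest $f_a$. Let $\mathcal M$ be the tokens left over, so $|\mathcal M|\ge L/2$. Put $\mu_a=\max_{\mathcal M}f_a$ and $\mu=\sum_a\mu_a$.

Group the reserved tokens into $B$ blocks of length $h$, placing a token chosen for lag $a$ exactly $a$ positions before the end of its block. Each block ends with a logit of at least $\mu$. Any arrangement starting with these blocks has softmax denominator at least $Be^\mu$.

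Exchanging its last two tokens changes only their two unnormalized weights. If the absolute changes sum to $D$, then (6) in the $\ell_1$ norm, with weights indexed by token, gives

$$\Delta\le\frac{2D}{Be^\mu}\le\frac{8hD}{Le^\mu}.\tag{7}$$

*Step 2: tokens of comparable size.* For $u\in\mathcal M$, define its deficit by $\delta(u)=\max_{1\le a\le r}(\mu_a-f_a(u))$. Some lag $a^*$ attains this maximum on a set $\mathcal C_0$ of at least $L/(2h)$ tokens. A window drawn from $\mathcal C_0$ has logit at most $\mu-\delta(u)$, where $u$ is its token at lag $a^*$.

If $h+1$ tokens of $\mathcal C_0$ have deficit at least $\log L$, put them last. Then $D\le2e^\mu/L$, and (7) proves the claim.

Otherwise, for large $L$, at least $L/(4h)$ tokens of $\mathcal C_0$ have deficit below $\log L$. Since $\sum_{n\ge1}n^{-2}<2$, there is an integer $1\le n\le1+\log L$ for which

$$\mathcal C=\{u\in\mathcal C_0:n-1\le\delta(u)<n\}\quad\text{satisfies}\quad|\mathcal C|\ge\frac L{8hn^2}.$$

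For $L$ large in terms of $h$, this is at least $2h^2$.

*Step 3: nearly equal logits.* Define

$$\psi_0=f_1,\qquad\psi_a=f_{a+1}-f_a\quad(1\le a<r),\qquad\psi_r=-f_r.$$

These $h$ functions sum to zero. On $\mathcal C$, each takes values in an interval of length $2n$. Divide each interval into $N=\lfloor|\mathcal C|/(2h^2)\rfloor\ge L/(32h^3n^2)$ equal cells.

Over all $h$ partitions, cells containing at most $h$ tokens account for at most $h^2N<|\mathcal C|$ tokens. Some $u\in\mathcal C$ therefore lies in a cell with at least $h+1$ tokens in every partition. Greedily choose $h+1$ distinct tokens of $\mathcal C$: two tokens $u_0,\tilde u_0$ from the $\psi_0$-cell of $u$, and a token $u_a$ from its $\psi_a$-cell for each $1\le a\le r$. Set

$$\varepsilon=\psi_0(u_0)+\sum_{a=1}^r\psi_a(u_a),\qquad\tilde\varepsilon=\psi_0(\tilde u_0)+\sum_{a=1}^r\psi_a(u_a).$$

Because $\sum_a\psi_a(u)=0$, both have absolute value at most $2nh/N\le64n^3h^4/L$.

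End the arrangement with $u_r,\dots,u_1,u_0,\tilde u_0$, and put $t=\sum_{a=1}^rf_a(u_a)$. Exchanging the last two tokens changes their logits as follows:

$$f_0(u_0)+t\ \mapsto\ f_0(u_0)+t+\tilde\varepsilon,\qquad f_0(\tilde u_0)+t+\varepsilon\ \mapsto\ f_0(\tilde u_0)+t.$$

All four logits are at most $\mu-n+1$ by Step 2. The mean value theorem gives $D\le128e^{\mu-n+1}n^3h^4/L$. Since $n^3e^{1-n}\le4$, inequality (7) yields $\Delta\le4096h^5/L^2$.

**Construction: key-only filtering.** Take $d=1$, $d_v=L$ and $W_Qx_\star=1$. By linear independence, we can choose $W_Kx_b=\log(b/L^2)$ and $W_Vx_b=e_b$. Use key taps $(0,1)$.

Then $z=\omega/\|\omega\|_1$, where the first token has weight $L^2$ in $\omega$, and every other token has weight equal to the index of its predecessor. The integer vector $\omega$ determines the arrangement. Moreover, $\|\omega\|_1\le2L^2$, so $\|z\|_\infty\ge1/2$ and $\omega=L^2z/\|z\|_\infty$. For $w\ne w'$, inequality (6) gives

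$$1\le\|\omega-\omega'\|_\infty\le4L^2\|z(w)-z(w')\|_\infty.$$

All values have norm 1, so $\Delta\ge1/(4L^2)$.

**Construction: value-only filtering.** We allow $\rho$ repeats and put $r=\rho+1$. Give the tokens distinct labels $\ell(u)\in\{1,\dots,\nu\}$. Take $d=1$ and

$$W_Qx_\star=1,\qquad W_Ku=\log\ell(u),\qquad W_Vu=r^{-1/2}(e_{\ell(u)},\dots,e_{\ell(u)})\in(\mathbb R^\nu)^r.$$

Let $c_0^V=0$, and for $1\le a\le r$ let $c_a^V$ select block $a$. Every filtered value has norm at most 1. The softmax denominator is $Z=\sum_j\ell(w_j)\le L^2$, which does not depend on the arrangement. The output coordinate for token $u$ in block $a$ is

$$\frac1{\sqrt r\,Z}\sum_{j\le L-a:\,w_j=u}\ell(w_{j+a}).$$

These integer sums are the lag sums of the reversed label sequence. Since $r>\rho$, Lemma 2 shows that two different arrangements disagree in at least one of them. Hence $\Delta\ge1/(\sqrt{\rho+1}\,L^2)$. Taking $\rho=0$ gives the size-2 claim. ∎
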